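# A Poincaré–Bendixson Theorem for Optimal Periodic Control of Functional Differential Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the long-run operation of a functional differential system

$$\dot x(t)=f(x_t,u(t)),\tag{1.1}$$

where $x_t(s):=x(t+s)$, $s\in[-r,0]$, $r\ge 0$. Performance is measured by the average cost

$$J(x,u):=\liminf_{T\to\infty}\frac1T\int_0^T g(x_t,u(t))\,dt.\tag{1.2}$$

Optimal periodic control theory minimizes (1.2) over periodic pairs $(x,u)$. Its main tool is the $\Pi$-Criterion, developed for ordinary differential equations in [3, 2] and for functional differential systems by Colonius [6] (see also [7]). If a Hermitian matrix $\Pi$, computed at an optimal steady state, has a negative eigenvalue at some frequency, then small periodic oscillations improve on that steady state. The criterion does not say what takes its place. There might be no best period, and quasi-periodic or irregular operation might beat every periodic process.

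Under controllability assumptions, periodic processes of ordinary differential systems approximate the optimal value (cf. [8]). Much less is known about exact optimality. Artstein and Bright [1] proved it for planar systems; see also [5], and [9] for discounted problems. It also holds for scalar second order variational problems [14] and for certain reflection positive energies [10]. Periodic turnpike theorems usually start from periodic data [19], or from dissipativity with respect to a given periodic orbit (cf. [12]). We know of no criterion on the data of an autonomous control system of dimension above two, or with delay, which applies without special structure and guarantees an optimal periodic process.

The aim of this paper is to show that $\Pi$ itself supplies such a criterion. The relevant dimension is not that of the state space, but

$$d:=\tfrac12\,(\text{number of zeros of }\det\Pi\text{, with multiplicity}).$$

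Our main result, Theorem 5.1, concerns systems with a uniform exponential dichotomy; this holds near every hyperbolic steady state. Let a steady state with interior control be strictly optimal and satisfy the strict Legendre condition, and count the zeros of $\det\Pi$ at real frequencies. Then, for every $C^2$-close problem, the optimal regimes form an invariant set of a Lipschitz ordinary differential equation in $\mathbb R^d$. **If $d\le2$, a steady state or a periodic process is therefore optimal among all processes.** The dimension of the system and the length of the delay are arbitrary. For $d=3$ the last conclusion is false.

The value $d=2$ occurs at the ordinary onset of the $\Pi$-Criterion, where one eigenvalue of $\Pi$ touches zero nondegenerately at one positive frequency. There, for smooth data, local strict optimality follows from the positivity of one fourth order coefficient (Proposition 5.1). For linear systems with coercive, nonconvex cost of bounded curvature, Theorem 6.1 gives a version without any closeness assumption. It requires an explicit frequency inequality on a line $\operatorname{Re}s=\nu$, and $d$ counts the zeros in the strip $|\operatorname{Re}s|<\nu$.

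Two obstacles have to be overcome.

(a) The planar proofs cut and rejoin trajectories where they intersect. Trajectories of (1.1) need not intersect, and in general they cannot be steered exactly onto each other. We therefore exchange the tails of two optimal *controls*. This adapts the crossing argument behind Mather's graph theorem [15].

(b) The optimality system contains both advanced and retarded arguments. Moreover, a center manifold reduction (cf. [16]) would lead to dimension $2d$, which is too large for the Poincaré–Bendixson theorem. Instead we show that a nonzero difference of optimal regimes cannot lie in the range of a Wiener–Hopf type operator of index $-d$. The use of a frequency inequality on a shifted line to obtain planar dynamics is due, for uncontrolled equations, to R. A. Smith [18].

Section 2 introduces optimal regimes, and Section 3 derives optimality conditions for them. Section 4 contains the reduction to $\mathbb R^d$, which is applied in Sections 5 and 6. Active control constraints, singular problems, and uniqueness of the optimal periodic process are not treated.

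### Notation

We write $C:=C(-r,0;\mathbb R^n)$ and identify vectors with constant functions. Fréchet derivatives are denoted by $\mathscr D$, partial derivatives by $\mathscr D_i$. The Fourier transform is $\hat a(\omega)=\int e^{-i\omega t}a(t)\,dt$. Integrals without limits extend over $\mathbb R$. The letters $c,K$ denote positive constants which may change from line to line.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be compact and convex, let $\Omega\subset\mathbb R^m$ be compact, and put

$$D:=\{(\phi,u)\in C\times\Omega:\ \phi(s)\in X\text{ for all }s\}.$$

A *process* is a solution $(x,u)$ of (1.1) on $\mathbb R$ with values in $X\times\Omega$ and measurable $u$. We consider the following problem, whose infimum is denoted by $J^*$.

**(P1)** Minimize $J(x,u)$ over all processes.

Let $\mathscr U$ be the set of relaxed controls, i.e., of measurable functions from $\mathbb R$ into the probability measures on $\Omega$. Expressions such as $f(\phi,u(t))$ and $|u(t)|$ are then understood as integrals with respect to $u(t)$. In the weak\* topology $\mathscr U$ is compact and metrizable, ordinary controls are dense [20], and the shifts $\theta_tu:=u(t+\cdot)$ form a continuous flow.

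We make two standing assumptions.

**(A1)** $f$ and $g$ are twice continuously differentiable near $D$. They and their first two derivatives are bounded and uniformly continuous on $D$.

**(A2)** (i) Every $u\in\mathscr U$ has a trajectory $x^u:\mathbb R\to X$.

(ii) There are $M,\mu>0$ with the following property. Let $x,x':\mathbb R\to X$ be continuous, $u\in\mathscr U$, and $L(t):=\int_0^1\mathscr D_1f((1-\sigma)x_t+\sigma x'_t,u(t))\,d\sigma$. Then for every $h\in L_\infty$ the equation $\dot y(t)=L(t)y_t+h(t)$ has a unique bounded solution on $\mathbb R$, and

$$\|y_t\|\le M\,(k*|h|)(t),\qquad k(t):=e^{-\mu|t|}.\tag{2.1}$$

Neither stability nor controllability is required. For a bounded linear $L:C\to\mathbb R^n$ let $\Delta(s):=sI-L(e^{s\cdot}I)$.

**Lemma 2.1.** *Let $f$ satisfy (A1) near a steady state $(x^1,u^1)$, let $L=\mathscr D_1f(x^1,u^1)$, and let $\Delta$ be invertible on the imaginary axis. Let $X$ be a sufficiently small ball around $x^1$, and then $\Omega$ a sufficiently small ball around $u^1$. Then (A2) holds, with common constants, for all right-hand sides sufficiently $C^1(D)$-close to $f$.*

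*Proof.* Take $(x^1,u^1)=(0,0)$. By [13, Chaps. 7, 9], the equation $\dot y=Ly_t+h$ has the property in (A2)(ii) with some constants $M_0$ and $2\mu$. With $\gamma:=2M_0/\mu$ we have $M_0e^{-2\mu|\cdot|}*k\le\gamma k$. Choose the radius $\rho_X$ of $X$, and then $\Omega$, so that

$$\gamma\sup_D\|\mathscr D_1f-L\|<\tfrac12,\qquad \gamma\sup_\Omega|f(0,u)|<\tfrac12\rho_X .$$

These inequalities persist under small perturbations. Treating $f-L$ as a forcing term, we obtain (i) from the contraction principle and (ii), with $M=2M_0$, from a Neumann series. ∎

If $x':\mathbb R\to X$ is Lipschitz, then (2.1) applied to $x^u-x'$ gives

$$\|x^u_t-x'_t\|\le M\int k(t-s)\,|f(x'_s,u(s))-\dot x'(s)|\,ds.\tag{2.2}$$

Hence $x^u$ is unique, and it is periodic or constant if $u$ is. Also, a solution in $X$ defined only for $t\ge0$ is asymptotic to a process, so admitting such solutions would not change $J^*$.

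Put $g^u(t):=g(x^u_t,u(t))$. By the Arzelà–Ascoli theorem and uniqueness, $u\mapsto\int_a^bg^u\,dt$ is continuous on $\mathscr U$. If $u=v$ outside a set $I$, then (2.2) yields

$$|g^u(t)-g^v(t)|\le K(k*1_I)(t),\qquad t\notin I.\tag{2.3}$$

Extend $u|_{[0,T]}$ periodically, and approximate the extension by ordinary periodic controls. Then (2.3) shows that

$$\int_0^Tg^u\,dt\ge TJ^*-K\qquad\text{for all }u\in\mathscr U,\ T>0.\tag{2.4}$$

The cost of a shift invariant probability measure $\mathfrak m$ on $\mathscr U$ is $\int_{\mathscr U}\int_0^1g^u\,dt\,d\mathfrak m$. By (2.4) it is at least $J^*$; we call $\mathfrak m$ *optimal* if it equals $J^*$. Optimal measures exist, by the Krylov–Bogoliubov construction and compactness. By ergodic decomposition, ergodic ones exist too. For an optimal measure, Birkhoff's theorem and (2.4) show that the time average of $g^u$ converges to $J^*$ for almost every $u$.

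**Definition 2.1.** The set $\mathscr M$ of *optimal regimes* is the closure of the union of the supports of all optimal measures.

This is the analogue of the Mather set [15]. It is compact and invariant. Taking a countable convex combination, one sees that it is the support of a single optimal measure.

*Remark 2.1.* If the time average of $g^u$ converges to $J^*$, then all limits of the empirical measures of $\theta_tu$ are optimal. Hence the fraction of time which $\theta_tu$ spends outside any neighborhood of $\mathscr M$ tends to zero. In this sense $\mathscr M$ describes all optimal operation.

## 3. Optimality Conditions for Optimal Regimes

The basic condition involves two optimal regimes at once.

**Lemma 3.1.** *Let $u_1,u_2\in\mathscr M$ and $v_1,v_2\in\mathscr U$. Suppose that $(v_1,v_2)=(u_1,u_2)$ for $t<-T$ and $(v_1,v_2)=(u_2,u_1)$ for $t>T$. Then*

$$\int(g^{v_1}+g^{v_2}-g^{u_1}-g^{u_2})\,dt\ge0.\tag{3.1}$$

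*Proof.* For a pair $\mathbf u\in\mathscr U^2$ let $g^{\mathbf u}$ be the sum of the two running costs. Let $E\mathbf u$ be the pair which equals $\mathbf u$ for $t<-T$, equals $(v_1,v_2)$ on $[-T,T]$, and equals $\mathbf u$ with its components interchanged for $t>T$. By (2.3), the integrand of

$$F(\mathbf u):=\int(g^{E\mathbf u}-g^{\mathbf u})\,dt$$

is $O(e^{-\mu|t|})$, uniformly in $\mathbf u$. Thus $F$ is continuous on the compact space $\mathscr U^2$.

Suppose that $F(u_1,u_2)<-2\delta<0$. Choose $T_1>T$ such that the values of $F$ at two pairs which agree on $[-T_1,T_1]$ differ by at most $\delta$. Let $\mathfrak m$ be optimal with support $\mathscr M$. The open set $O:=\{F<-2\delta\}$ has positive $\mathfrak m\times\mathfrak m$ measure. By Birkhoff's theorem there is a pair $\mathbf u$, both of whose components have time average $J^*$, such that the integers $j\ge1$ with $\theta_{2jT_1}\mathbf u\in O$ have a density $\beta>0$.

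Perform the operation $E$, translated to the time $2jT_1$, for each such $j\le N$, in decreasing order of $j$. When $j$ is reached, the pair is still unchanged on $(-\infty,2jT_1+T_1]$. Hence each step lowers the total cost by at least $\delta$.

Put $t_N:=2(N+1)T_1$. By (2.3), the part of the total change which occurs outside $[0,t_N]$ is bounded independently of $N$. The cost of the final pair on $[0,t_N]$ is therefore at most

$$2t_NJ^*-\delta\beta N+o(N).$$

This contradicts (2.4). ∎

Taking $u_1=u_2=v_2=u\in\mathscr M$, we obtain

$$\int(g^v-g^u)\,dt\ge0\quad\text{whenever }v=u\text{ outside a bounded set.}\tag{3.2}$$

For $u\in\mathscr U$ and $h\in L_1\cap L_\infty$, let $y$ be the bounded solution of

$$\dot y(t)=\mathscr D_1f(x^u_t,u(t))\,y_t+h(t).\tag{3.3}$$

By (2.1), there is an adjoint function $p^u\in L_\infty$ such that, for all these $h$,

$$\int\mathscr D_1g(x^u_t,u(t))\,y_t\,dt=\int p^u(t)^{\mathrm T}h(t)\,dt,\qquad |p^u|\le M\,k*\|\mathscr D_1g(x^u_\cdot,u)\|.\tag{3.4}$$

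Define $H(\phi,u,p):=g(\phi,u)+p^{\mathrm T}f(\phi,u)$.

**Lemma 3.2.** *If $u\in\mathscr M$, then for almost all $t$ the measure $u(t)$ is concentrated on the minimizers of $H(x^u_t,\cdot,p^u(t))$ over $\Omega$.*

*Proof.* Let $v=u$ outside a bounded set, and apply (3.2) to $(1-\varepsilon)u+\varepsilon v$. By (2.1), the difference quotients of the trajectories are dominated by $Ke^{-\mu|t|}$. They converge to the solution of (3.3) with $h=f(x^u_t,v)-f(x^u_t,u)$. Hence (3.4) gives

$$\int[H(x^u_t,v(t),p^u(t))-H(x^u_t,u(t),p^u(t))]\,dt\ge0.$$

Now let $v$ equal a point of a countable dense subset of $\Omega$ on an arbitrary bounded measurable set. ∎

Suppose from now on that $\Omega$ contains the ball $\Omega_0:=\{|u|\le\rho\}$, and fix $0<\nu<\mu$. Let $L_2^\pm$ be the weighted spaces with norms $\|a\|_\pm:=\|e^{\mp\nu t}a\|_2$.

Let $u$ be an ordinary control with values in $\Omega_0$. For bounded $a$, let $y^a$ solve (3.3) with $h=\mathscr D_2f(x^u_t,u)a$, and put $z^a(t):=(y^a_t,a(t))$. By (2.1) and Young's inequality, $\|z^a\|_\pm\le K\|a\|_\pm$. Hence

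$$Q_u(a,b):=\int\mathscr D^2H(x^u_t,u(t),p^u(t))\,(z^a(t),z^b(t))\,dt$$

extends to a bilinear form on $L_2^+\times L_2^-$ which is bounded uniformly in $u$. Here $\mathscr D^2$ refers to the variables $(\phi,u)$.

**Lemma 3.3.** *Let $a=0$ for $t<-T$ and $b=0$ for $t>T$. If $u$, $u+a$, $u+b$ and $u+a+b$ take values in $\Omega_0$, then*

$$\int(g^{u+a+b}-g^{u+a}-g^{u+b}+g^u)\,dt=\int_0^1\!\!\int_0^1Q_{u+\sigma a+\sigma'b}(a,b)\,d\sigma\,d\sigma'.$$

*Proof.* By (A1) and (2.1), the trajectory of $u+\sigma a+\sigma'b$ is a $C^2$ function of $(\sigma,\sigma')$ in the supremum norm. Its first derivatives are $y^a$ and $y^b$. Its mixed derivative $y$ solves (3.3) with $h=\mathscr D^2f(z^a,z^b)=O(e^{-\mu|t|})$. The mixed derivative of the running cost is

$$\mathscr D^2g(z^a,z^b)+\mathscr D_1g\,y_t=O(e^{-\nu|t|}).$$

The assertion follows from Fubini's theorem and (3.4). ∎

## 4. Reduction to Finite Dimension

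Let $U:\mathbb R\to GL_m(\mathbb C)$ be continuous, with

$$U(-\omega)=\overline{U(\omega)},\qquad U(\omega)=I+O(1/|\omega|)\quad(|\omega|\to\infty).\tag{4.1}$$

Let $\mathbf U$ be the operator on $L_2(\mathbb R;\mathbb R^m)$ given by $\widehat{\mathbf Ua}=U\hat a$. In this section, $2\pi d$ denotes the increment of $\arg\det U(\omega)$ as $\omega$ runs from $-\infty$ to $\infty$. Let $Y$ be the space with norm $\|w\|_Y:=\|w/(2\cosh\nu t)\|_2$, and define

$$S:L_2\to Y,\qquad Sa:=e^{\nu t}a+e^{-\nu t}\mathbf Ua.$$

**Lemma 4.1.** *$S$ is a Fredholm operator of index $-d$. If $Sa$ is bounded, then*

$$\|e^{\nu t}a\|_\infty+\|e^{-\nu t}\mathbf Ua\|_\infty\le K(\|Sa\|_\infty+\|a\|_2).\tag{4.2}$$

*Proof.* By (4.1), $\mathbf Ua=a+k_0*a$ with $k_0\in L_2$. With $\chi:=e^{-\nu t}/(2\cosh\nu t)$ we have

$$Sa/(2\cosh\nu t)=a+\chi\,(k_0*a).\tag{4.3}$$

Since $\chi-1_{(-\infty,0)}\in L_2$, replacing $\chi$ by $1_{(-\infty,0)}$ changes this operator by a Hilbert–Schmidt operator. The resulting operator is block triangular on $L_2(-\infty,0)\oplus L_2(0,\infty)$. Its diagonal blocks are the compression of $\mathbf U$ to $L_2(-\infty,0)$ and the identity.

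We now use the Gohberg–Krein theorem [11] (see [4] for continuous symbols). It states that the compression of a Fourier multiplier to a half-line is Fredholm if the matrix symbol is continuous and invertible on $\mathbb R\cup\{\infty\}$. For the negative half-line and our Fourier convention, the index is minus the winding number of the determinant. This proves the first assertion.

Since $\|k_0*a\|_\infty\le K\|a\|_2$, Eq. (4.3) bounds $\|a\|_\infty$ and $\|\mathbf Ua\|_\infty$ by the right-hand side of (4.2). This controls $e^{\nu t}a$ for $t\le0$ and $e^{-\nu t}\mathbf Ua$ for $t\ge0$. Their sum is $Sa$, so (4.2) follows. ∎

**Definition 4.1.** $\mathscr M$ is *realized in $\mathbb R^d$* if it consists of ordinary controls and there are $\psi\in C_c^\infty(\mathbb R;\mathbb R^{d\times m})$ and a Lipschitz vector field $V$ on $\mathbb R^d$ with the following properties. The map $\Lambda u:=\int\psi u\,dt$ is a homeomorphism of $\mathscr M$ onto its image, and for every $u\in\mathscr M$ the function $\xi(t):=\Lambda\theta_tu$ solves $\dot\xi=V(\xi)$.

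**Theorem 4.1.** *There is $N\ge2$, depending only on $U$ and $\nu$, with the following property. Let (A1) and (A2) hold. Suppose that, for some $c>0$,*

$$Q_u(e^{\nu t}a,\,e^{-\nu t}\mathbf Ua)\ge c\|a\|_2^2\tag{4.4}$$

*for all $a\in L_2$ and all ordinary controls $u$ with values in $\Omega_0$. Suppose also that every $u\in\mathscr M$ is ordinary with $\|u\|_\infty\le\rho/N$. Then $\mathscr M$ is realized in $\mathbb R^d$.*

*Proof.* Choose a finite dimensional complement $Y_0\subset C_c^\infty$ of the range of $S$. Every $w\in Y$ can be written as

$$w=w_++w_-,\qquad w_+=e^{\nu t}a+w_0,\qquad w_-=e^{-\nu t}\mathbf Ua,\tag{4.5}$$

with $w_0\in Y_0$ and $\|a\|_2+\|w_0\|_Y\le K\|w\|_Y$. For bounded $w$, (4.2) gives $\|w_\pm\|_\infty\le N_1\|w\|_\infty$, where $N_1$ depends only on $U$ and $\nu$. Put $N:=2N_1+2$.

*Step 1.* Let $u_1,u_2\in\mathscr M$. Consider any decomposition (4.5) of $w:=u_2-u_1$ for which $u_1+w_\pm$ take values in $\Omega_0$. We claim that

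$$\|a\|_2\le K\|w_0\|_Y.\tag{4.6}$$

Let $a_T$ equal $0$ for $t<-T$, $w_+$ on $[-T,T]$, and $w$ for $t>T$. Put $b_T:=w-a_T$. Lemma 3.1 applies to $v_1=u_1+a_T$ and $v_2=u_1+b_T$. Together with Lemma 3.3 it gives

$$\int_0^1\!\!\int_0^1Q_{u_1+\sigma a_T+\sigma'b_T}(a_T,b_T)\,d\sigma\,d\sigma'\le0.$$

As $T\to\infty$, we have $a_T\to w_+$ in $L_2^+$ and $b_T\to w_-$ in $L_2^-$. The forms $Q_u$ are uniformly bounded, and by (4.4) all of them satisfy

$$Q_u(w_+,w_-)\ge c\|a\|_2^2-K\|w_0\|_+\|a\|_2.$$

Hence the right-hand side is nonpositive. All norms on $Y_0$ are equivalent, so (4.6) follows.

*Step 2.* Let $Sa=0$. By (4.2), after scaling $a$ we may assume $\|e^{\nu t}a\|_\infty\le\rho/2$. Step 1 with $u_1=u_2\in\mathscr M$ and $w_0=0$ gives $a=0$. Thus $S$ is injective, and $\dim Y_0=d$ by Lemma 4.1.

*Step 3.* Let $\Lambda_0:Y\to\mathbb R^d$ assign to $w$ the coordinates of $w_0$. By the choice of $N$, Step 1 applies to all $u_1,u_2\in\mathscr M$. It yields

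$$\|u_2-u_1\|_Y\le K|\Lambda_0(u_2-u_1)|.$$

With $2K$ in place of $K$, this remains true for every $\Lambda$ sufficiently close to $\Lambda_0$ in operator norm. Choose such a $\Lambda$ with kernel $\psi\in C_c^\infty$. It is continuous and injective on the compact set $\mathscr M$, hence a homeomorphism onto its image.

Finally, $\frac d{dt}\Lambda\theta_tu=\Lambda'\theta_tu$, where $\Lambda'u:=-\int\dot\psi u\,dt$ is bounded on $Y$. Thus $V:=\Lambda'\circ\Lambda^{-1}$ is Lipschitz on $\Lambda\mathscr M$. Extend it to a Lipschitz vector field on $\mathbb R^d$. ∎

**Corollary 4.1.** *Let $\mathscr M$ be realized in $\mathbb R^d$ with $d\le2$. Then every ergodic optimal measure is carried by one steady state or one periodic process, and this process solves (P1). If $d\le1$, it is a steady state.*

*Proof.* Almost every $u$ is recurrent and generic for the measure. Then $\Lambda u$ is a recurrent point of $\dot\xi=V(\xi)$ with bounded orbit. By the Poincaré–Bendixson theorem it is stationary or periodic, and for $d\le1$ it is stationary. Since $\Lambda$ is injective, $u$ is constant or periodic, and so is $x^u$. Its average cost is $J^*$. ∎

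## 5. The Π-Matrix and Optimality of Periodic Control

Consider $\dot y=Ly_t+Ba$, where the constant operator $L$ has the property in (A2)(ii). By (2.1), the solution operator $h\mapsto y$ extends to forcing terms of growth $e^{\nu|t|}$, $\nu<\mu$, and it commutes with translations. It therefore maps $e^{st}\xi$ to $e^{st}y(0)$, where $\Delta(s)y(0)=\xi$. In particular, $\Delta(s)$ is invertible for $|\operatorname{Re}s|<\mu$.

Let $q$ be a bounded symmetric bilinear form on $C\times\mathbb R^m$, extended complex bilinearly, and let $R$ be the matrix of its restriction to $\{0\}\times\mathbb R^m$. Define

$$Z(s)\eta:=(e^{s\cdot}\Delta(s)^{-1}B\eta,\ \eta),\qquad \zeta^{\mathrm T}\Pi(s)\eta:=q(Z(-s)\zeta,Z(s)\eta).\tag{5.1}$$

Then $\Pi$ is holomorphic, $\Pi(-s)=\Pi(s)^{\mathrm T}$, and $\Pi(\bar s)=\overline{\Pi(s)}$. Moreover $\Pi(s)=R+O(1/|s|)$ in the strip $|\operatorname{Re}s|\le\nu$.

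**Lemma 5.1.** *The form $Q(a,b):=\int q(z^a,z^b)\,dt$ satisfies*

$$Q(e^{\nu t}a,e^{-\nu t}b)=\frac1{2\pi}\int\hat b(\omega)^*\,\Pi(\nu+i\omega)\,\hat a(\omega)\,d\omega,\qquad a,b\in L_2.\tag{5.2}$$

*If $R>0$ and $\Pi$ is invertible on $\operatorname{Re}s=\nu$, then the winding number of $\det\Pi(\nu+i\omega)$ is half the number of zeros of $\det\Pi$ in $|\operatorname{Re}s|<\nu$.*

*Proof.* For $\hat a\in C_c^\infty$, the response $z$ to the input $e^{\pm\nu t}a$ is

$$\frac1{2\pi}\int e^{(\pm\nu+i\omega)t}Z(\pm\nu+i\omega)\hat a(\omega)\,d\omega.$$

Fourier inversion and $\hat b(-\omega)=\overline{\hat b(\omega)}$ give (5.2) for such functions, and the general case follows by density. The second assertion is the argument principle for the strip. Its two sides contribute equally, because $\det\Pi$ is even. ∎

Now let a reference problem $(f_0,g_0)$ satisfy (A1) and (A2). Let $(x^1,u^1)$ be a steady state with $u^1\in\operatorname{int}\Omega$, and put $(L,B):=\mathscr Df_0(x^1,u^1)$. Since $\Delta(0)$ is invertible, there is a unique $\lambda\in\mathbb R^n$ for which

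$$\ell:=\mathscr D_1(g_0+\lambda^{\mathrm T}f_0)(x^1,u^1)$$

vanishes on constant functions. Take $q:=\mathscr D^2(g_0+\lambda^{\mathrm T}f_0)(x^1,u^1)$ in (5.1). Then $\Pi(i\omega)$ is, up to normalization, the matrix of the $\Pi$-Criterion in [6, Sect. 6]. We assume:

**(A3)** (Strict optimality) There is a continuous $\alpha:\Omega\to[0,\infty)$, vanishing only at $u^1$, such that every periodic process of the reference problem, of any period $\tau$, satisfies

$$J(x,u)\ge g_0(x^1,u^1)+\frac1\tau\int_0^\tau\alpha(u(t))\,dt.$$

**(A4)** (Strict Legendre condition) $R>0$.

Assumption (A3) does not require quadratic growth, so $\Pi(i\omega)$ may be singular. The following is the main result of the paper.

**Theorem 5.1.** *Let $(f_0,g_0)$ satisfy (A1)–(A4), and let $2d$ be the number of zeros of $\det\Pi$ on the imaginary axis, counted with multiplicity. Then there is $\varepsilon>0$ with the following property. Let $(f,g)$ satisfy (A1) and (A2) with the same $X,\Omega,M,\mu$, and let $\|(f,g)-(f_0,g_0)\|_{C^2(D)}\le\varepsilon$. Then:*

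(i) *The optimal regimes of $(f,g)$ are realized in $\mathbb R^d$.*

(ii) *If $d\le2$, problem (P1) for $(f,g)$ is solved by a steady state or a periodic process, and every ergodic optimal measure is carried by such a process. If $d\le1$, this process is a steady state.*

*Proof.* Take $(x^1,u^1)=(0,0)$, and replace every $g$, including $g_0$, by

$$g-g_0(0,0)+\lambda^{\mathrm T}f-\ell.$$

Along a trajectory, $\lambda^{\mathrm T}f$ is the derivative of $\lambda^{\mathrm T}x(t)$. Since $\ell$ vanishes on constants, $\ell x_t$ is the derivative of $\ell\big(\int_t^{t+\cdot}x\,ds\big)$. Both functions are bounded, so average costs change only by a constant and $\mathscr M$ is unchanged. We now have

$$g_0(0,0)=0,\qquad\mathscr D_1g_0(0,0)=0,\qquad\mathscr D^2g_0(0,0)=q.$$

By density, (A3) holds for relaxed periodic controls. Letting the period tend to infinity and using (2.3), we get

$$\int g_0^v\,dt\ge\int\alpha(v(t))\,dt\quad\text{if }v\in\mathscr U\text{ is zero outside a bounded set.}\tag{5.3}$$

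Let $v=\eta\in\Omega$ on $[0,\delta]$ and $v=0$ elsewhere. Then $\|x^v_t\|\le K\delta k(t)$, so the left-hand side of (5.3) is $\delta g_0(0,\eta)+O(\delta^2)$. Hence

$$g_0(0,\eta)\ge\alpha(\eta),\qquad\eta\in\Omega.\tag{5.4}$$

*Step 1. For the reference problem, only $u=0$ satisfies (3.2).* Let $u$ satisfy (3.2). Let $u'$ equal $u$ on $[-T,T]$ and $0$ elsewhere, and let $u''$ equal $0$ on $[-T,T]$ and $u$ elsewhere. By (2.2),

$$|g_0^u-g_0^{u'}|+|g_0^{u''}|\le K\,k*|u''|\quad\text{for }|t|<T,$$

$$|g_0^u-g_0^{u''}|+|g_0^{u'}|\le K\,k*|u'|\quad\text{for }|t|>T.$$

Using (5.3) for $u'$ and (3.2) for $v=u''$, we obtain

$$\int_{-T}^T\alpha(u)\,dt\le\int(g_0^{u'}+g_0^{u''}-g_0^u)\,dt\le K\int e^{-\mu||s|-T|}\,|u(s)|\,ds.$$

The right-hand side is bounded in $T$, so $\alpha(u)$ is integrable. For every $\delta>0$ we have $|\eta|\le\delta+K_\delta\alpha(\eta)$ on $\Omega$. Hence the right-hand side tends to zero as $T\to\infty$, and $u=0$.

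*Step 2. Optimal regimes of nearby problems are ordinary and uniformly small.* Let $(f_j,g_j)$ be problems as in the theorem whose distances $\varepsilon_j$ from $(f_0,g_0)$ tend to zero, and let $u_j\in\mathscr M_j$. Apply (3.2) to the control which equals a fixed $v$ on $[-T,T]$ and $u_j$ elsewhere. By (2.2) and the uniform tail bound (2.3), we may pass to the limit. Thus every limit point of $(u_j)$ satisfies (3.2) for the reference problem, and $u_j\to0$ by Step 1. Since $\mathscr M_j$ is shift invariant,

$$\delta_j:=\sup_{u\in\mathscr M_j}\ \sup_t\int_t^{t+1}|u|\,ds\to0.$$

Now (2.2) with $x'=0$, followed by (3.4), gives

$$\|x^u\|_\infty+\|p^u\|_\infty\le K(\delta_j+\varepsilon_j),\qquad u\in\mathscr M_j.$$

Hence the functions $H_j(x^u_t,\cdot,p^u(t))$ converge to $g_0(0,\cdot)$ in $C^2(\Omega)$, uniformly in $t$ and $u$. By (5.4) their minimizers tend to $0$. By (A4) they are strictly convex on a fixed ball around $0$, so the minimizer is unique for large $j$. Lemma 3.2 shows that $\mathscr M_j$ then consists of ordinary controls, and that $\sup_{\mathscr M_j}\|u\|_\infty\to0$.

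*Step 3. Verification of (4.4).* By (A4), $\det\Pi$ has finitely many zeros in $|\operatorname{Re}s|\le\mu/2$. Choose $\nu<\mu/2$ so that none lies in $0<|\operatorname{Re}s|\le\nu$. Let $U(\omega)$ be the unitary factor in the polar decomposition of $\Pi(\nu+i\omega)$. Since $R>0$, it satisfies (4.1). By Lemma 5.1, its winding number is $d$ and

$$Q(e^{\nu t}a,e^{-\nu t}\mathbf Ua)\ge\sigma_0\|a\|_2^2,\qquad\sigma_0:=\inf_\omega\|\Pi(\nu+i\omega)^{-1}\|^{-1}>0.$$

Let $\|u\|_\infty\le\rho$, and let $(f,g)$ be $\varepsilon$-close to $(f_0,g_0)$. Then $x^u$ and $p^u$ are $O(\rho+\varepsilon)$. As $\rho+\varepsilon\to0$, the derivatives $\mathscr Df$ and $\mathscr D^2H$ along this process therefore converge uniformly to $(L,B)$ and $q$.

If $y^a$ is the response of the system $(L,B)$, its difference from the response along $u$ solves (3.3) with

$$h=(\mathscr D_1f-L)y^a_t+(\mathscr D_2f-B)a.$$

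By (2.1), this difference is $o(1)\|a\|_\pm$ in the norm $\|\cdot\|_\pm$. Hence $\|Q_u-Q\|\le\sigma_0/2$ for small $\rho$ and $\varepsilon$, and (4.4) holds.

Fix such a $\rho$. By Step 2, for small $\varepsilon$ all optimal regimes are ordinary with $\|u\|_\infty\le\rho/N$. Theorem 4.1 and Corollary 4.1 complete the proof. ∎

At the ordinary onset of the $\Pi$-Criterion, (A3) can be checked by a finite dimensional computation. The number $\beta$ below is the usual Landau coefficient of a weakly nonlinear expansion.

**Proposition 5.1.** *Let $f_0,g_0$ have bounded, uniformly continuous derivatives up to order five near the steady state $(0,0)$. Suppose that $\Delta$ is invertible on the imaginary axis, $\mathscr D_2(g_0+\lambda^{\mathrm T}f_0)(0,0)=0$, $R>0$, and $\Pi(i\omega)\ge0$ for all $\omega$. Suppose that the only imaginary zeros of $\det\Pi$ are double zeros at $\pm i\omega_0\neq0$, with $\ker\Pi(i\omega_0)=\mathbb C\eta$, $|\eta|=1$. Write the average cost of the control*

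$$2\operatorname{Re}\big(\varepsilon A\eta e^{i\omega_0t}+\varepsilon^2A_2e^{2i\omega_0t}\big)+\varepsilon^2A_0,\qquad(A,A_0,A_2)\in\mathbb C\times\mathbb R^m\times\mathbb C^m,$$

*as $g_0(0,0)+\varepsilon^4\Phi(A,A_0,A_2)+O(\varepsilon^5)$, and put $\beta:=\min_{A_0,A_2}\Phi(1,A_0,A_2)$.*

*If $\beta>0$, then (A1)–(A4) hold for small balls $X,\Omega$ as in Lemma 2.1, with $\alpha(u)=c|u|^4$. Hence Theorem 5.1 applies with $d=2$. If $\beta<0$, the steady state is not optimal in any neighborhood.*

*Proof.* Normalize $g_0$ as in the preceding proof. For functions of period $\tau$, let $\langle\cdot\rangle$ denote the mean and $\|\cdot\|_p$ the corresponding norms. All constants below are independent of $\tau$.

By (2.1) and induction on $j\le5$, the $j$th derivative of $u\mapsto g_0^u(t)$ in the directions $a_1,\dots,a_j$ is bounded by

$$\int_{\mathbb R^j}\prod_{l=1}^j|a_l(t+s_l)|\,dn_j(s).\tag{5.5}$$

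Here $n_j$ is a finite measure with finite first moments, built from $k$ and point masses and independent of $u$. Hence

$$J(u)=J_2(u,u)+J_3(u,u,u)+J_4(u,u,u,u)+O(\|u\|_\infty\|u\|_4^4).$$

The $J_j$ are symmetric, translation invariant multilinear forms, bounded by $K\prod\|a_l\|_{p_l}$ whenever $\sum1/p_l=1$. In terms of Fourier coefficients, $J_2(u,u)=\frac12\sum\hat u^*\Pi(i\omega)\hat u$. This gives the stated expansion and the assertion for $\beta<0$.

Let $\beta>0$. The form $\Phi(0,\cdot,\cdot)$ is positive definite. By homogeneity and phase invariance,

$$\Phi\ge c\,(|A|^4+|A_0|^2+|A_2|^2).\tag{5.6}$$

Fix a small $\delta>0$ and a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define $v=2\operatorname{Re}(A(t)\eta e^{i\omega_0t})$ by letting $A(t)e^{i\omega_0t}$ have the Fourier coefficients $\chi((\omega-\omega_0)/\delta)\,\eta^*\hat u(\omega)$. Put $w:=u-v$. Then $\|v\|_\infty+\|w\|_\infty\le K\|u\|_\infty$. Let

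$$w'=A_0(t)+2\operatorname{Re}(A_2(t)e^{2i\omega_0t})$$

be the part of $w$ with frequencies within $2\delta$ of $0$ or $\pm2\omega_0$.

For $|\omega-\omega_0|\le\delta/2$ we have $\hat w=(I-\eta\eta^*)\hat u$. The zero of $\det\Pi$ is double, so $\Pi(i\omega)\ge c(\omega-\omega_0)^2I$. Therefore

$$|\hat w|^2\le K|\Pi(i\omega_0)\hat u|^2\le K|\Pi(i\omega)\hat u|^2+K(\omega-\omega_0)^2|\hat u|^2\le K\,\hat u^*\Pi(i\omega)\hat u.$$

Away from $\pm\omega_0$ the matrix $\Pi(i\omega)$ is uniformly positive. Hence

$$J_2(u,u)\ge J_2(w',w')+c_\delta\|w-w'\|_2^2.$$

By translation invariance, $J_3(v,v,v)=0$ and $J_3(v,v,w)=J_3(v,v,w')$. Hölder's inequality for the remaining terms gives

$$J(u)\ge\Sigma+c_\delta\|w-w'\|_2^2-K\|u\|_\infty(\|A\|_4^4+\|w\|_2^2),$$

$$\Sigma:=J_2(w',w')+3J_3(v,v,w')+J_4(v,v,v,v).$$

In $\Sigma$, only terms whose carrier frequencies $0,\pm\omega_0,\pm2\omega_0$ sum to zero survive. In the integrand at time $t$, freeze the amplitudes at their values at $t$, one factor at a time. Bernstein's inequality gives $\|A(\cdot+s)-A\|_p\le K\delta|s|\,\|A\|_p$, and likewise for $A_0$ and $A_2$. By (5.5),

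$$\Sigma=\langle\Phi(A,A_0,A_2)\rangle+O(\delta)\,(\|A\|_4^4+\|w'\|_2^2).$$

Choose first $\delta$ and then the radius of $\Omega$ small. With (5.6) we obtain

$$J(u)\ge c\,(\|A\|_4^4+\|w\|_2^2)\ge c\,\|u\|_4^4.\qquad∎$$

*Remark 5.1.* Let $\beta>0$, and consider a sufficiently close problem whose optimal steady state is shown to be proper by the $\Pi$-Criterion. Then no steady state solves (P1). By Theorem 5.1, an optimal period exists, and a nonconstant periodic process is optimal among all processes in $X\times\Omega$.

The bound $d\le2$ cannot be improved.

**Proposition 5.2.** *There is a polynomial family of problems, depending on $\varepsilon$, which satisfies (A1)–(A4) with $d=3$ at $\varepsilon=0$ and has no optimal steady or periodic process for small irrational $\varepsilon>0$.*

*Proof.* Let $\dot x=-x+u$ in $\mathbb R^3$, with $X=\Omega$ the closed unit ball. Put

$$g_\varepsilon(x,u):=|u-x-V_\varepsilon(x)|^2+\big[(|x|^2+\varepsilon^2)^2-8\varepsilon^2(x_1^2+x_2^2)\big]^2,$$

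$$V_\varepsilon(x):=(-x_2+2x_1x_3,\ \ x_1+2x_2x_3,\ \ \varepsilon^2-x_1^2-x_2^2+x_3^2).$$

Assumptions (A1) and (A2) are clear, and (A3) holds with $\alpha(u)=\min_Xg_0(\cdot,u)$. Furthermore $R=2I$ and

$$\det\Pi(s)=-8s^2(s^2+1)^2/(1-s^2)^3,$$

so $d=3$.

Along $\dot x=V_\varepsilon(x)$, the angle about the $x_3$-axis has derivative $1$. The variable $\zeta:=(x_1^2+x_2^2)^{1/2}+ix_3$ satisfies $\dot\zeta=i(\varepsilon^2-\zeta^2)$. Hence $\zeta_1:=(\zeta-\varepsilon)/(\zeta+\varepsilon)$ satisfies $\dot\zeta_1=-2i\varepsilon\zeta_1$. The square bracket vanishes exactly on the torus $|\zeta_1|=\sqrt2-1$, which thus carries a linear flow with frequencies $1$ and $2\varepsilon$.

For small $\varepsilon>0$, the orbits on this torus are processes with cost $0=J^*$. An optimal steady or periodic process would have to be one of them, which is impossible for irrational $\varepsilon$. ∎

## 6. A Global Π-Criterion

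For linear dynamics no closeness to a steady state is needed. Let $\Gamma:C\times\mathbb R^m\to\mathbb R^l$ be bounded and linear, and consider

**(P2)** Minimize $J(x,u)$ over all bounded solutions $(x,u)$ of $\dot x(t)=Lx_t+Bu(t)$, where

$$g(z)=\tfrac12q(z,z)+W(\Gamma z),\qquad z=(\phi,u).$$

Let $R$, $Z$ and $\Pi$ be as in (5.1), and put $G(s):=\Gamma Z(s)$. We assume:

**(A5)** $R>0$, $W\in C^2(\mathbb R^l)$ with $\|W''\|\le\kappa$, and there are $c,K>0$ such that $J(x,u)\ge\frac c\tau\int_0^\tau|u|^2dt-K$ for all periodic processes, of any period $\tau$.

**Theorem 6.1.** *Let (A5) hold. Suppose that, for some $\nu>0$, the matrix $\Delta(s)$ is invertible for $|\operatorname{Re}s|\le\nu$, the matrix $\Pi(s)$ is invertible for $\operatorname{Re}s=\nu$, and*

$$\kappa\sup_{\operatorname{Re}s=\nu}\|G(s)\,\Pi(s)^{-1}G(-s)^{\mathrm T}\|<1.\tag{6.1}$$

*Let $2d$ be the number of zeros of $\det\Pi$ in $|\operatorname{Re}s|<\nu$. Then the optimal regimes under the constraint $|u|\le\rho$ are the same for all large $\rho$, and they are realized in $\mathbb R^d$. If $d\le2$, a steady state or a periodic process solves (P2). If $d\le1$, a steady state solves (P2).*

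*Proof.* Take $\Omega=\Omega_0=\{|u|\le\rho\}$ and a sufficiently large ball $X$. Then (A1) holds, and (A2) holds with $M$ and $\mu>\nu$ independent of $\rho$. We may assume $g(0)=0$.

*Step 1. Verification of (4.4).* Put

$$G_\pm:=G(\pm\nu+i\omega),\qquad M_\pm:=(G_\pm^*G_\pm+\varepsilon I)^{1/2},\qquad P:=M_-^{-1}\,\Pi(\nu+i\omega)\,M_+^{-1}.$$

For $s=\nu+i\omega$ we have $G(-s)^{\mathrm T}=G_-^*$. As $\varepsilon\to0$, the norm $\|P^{-1}\|$ therefore converges, uniformly in $\omega$, to the norm in (6.1). Fix $\varepsilon>0$ so that all singular values of $P$ are at least some $\kappa'>\kappa$.

Let $U_0$ be the unitary polar factor of $P$, and put $U:=M_-^{-1}U_0M_+$. As $|\omega|\to\infty$, the matrices $M_\pm$ tend to a common limit and $P$ tends to a positive definite matrix, all at the rate $O(1/|\omega|)$. Hence (4.1) holds. Since $\arg\det U=\arg\det\Pi(\nu+i\omega)$, the winding number is $d$.

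For $\hat b=U\hat a$ we have

$$\hat b^*\Pi\hat a\ge\kappa'|M_+\hat a|^2,\qquad|G_+\hat a|\le|M_+\hat a|,\qquad|G_-\hat b|\le|M_-\hat b|=|M_+\hat a|.$$

Moreover $|Q_u(a,b)-Q(a,b)|\le\kappa\|\Gamma z^a\|_+\|\Gamma z^b\|_-$ for all $a\in L_2^+$, $b\in L_2^-$. By (5.2) and Plancherel's theorem, (4.4) holds with $c=(\kappa'-\kappa)\varepsilon$, for every $\rho$.

*Step 2. A bound independent of $\rho$.* Letting $|\operatorname{Im}s|\to\infty$ in (6.1) gives $R-\kappa G(\infty)^{\mathrm T}G(\infty)>0$. Thus $H$ is uniformly convex in $u$, and every $u\in\mathscr M$ is ordinary by Lemma 3.2. Split $u=u'+u''$ with $u':=u1_{[-T,T]}$. The constants below do not depend on $\rho$, $T$ or $u$.

Extend $u'$ periodically from the cell $[-T-T_0,T+T_0]$, where $T_0\ge1$. For $|t|\ge T$ we have $\|x^{u'}_t\|\le Ke^{-\mu(|t|-T)}\|u'\|_2$, and in addition $\|\mathscr Dg(z)\|\le K(1+\|z\|)$. Hence the cost of one period differs from $\int g^{u'}dt$ by at most $Ke^{-\mu T_0}(1+\|u'\|_2^2)$. For a fixed large $T_0$, (A5) therefore yields

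$$\int g^{u'}dt\ge c\|u'\|_2^2-K(T+1).$$

On the other hand, the system is linear and $|g(z'+z'')-g(z')-g(z'')|\le K\|z'\|\|z''\|$. By (3.2) and (2.1),

$$\int g^{u'}dt\le K\int(|u'|+k*|u'|)(|u''|+k*|u''|)\,dt\le K\int e^{-\nu||s|-T|}|u(s)|^2ds.$$

Consequently

$$\int_{-T}^T|u|^2dt\le K(T+1)+K\int e^{-\nu||s|-T|}|u(s)|^2ds.$$

Multiply by $\delta e^{-\delta T}$, where $\delta<\nu/2$, and integrate over $T>0$. This gives

$$\int e^{-\delta|s|}|u|^2ds\le K(1+1/\delta)+K\delta\int e^{-\delta|s|}|u|^2ds.$$

For small $\delta$ the last term can be absorbed. By shift invariance of $\mathscr M$, we get $\int_t^{t+1}|u|^2\le K$ for all $t$.

Now (2.1) and (3.4) bound $x^u$ and $p^u$. By Lemma 3.2, $u(t)$ minimizes over $\Omega$ a uniformly convex function whose gradient at $0$ is bounded. Hence $\|u\|_\infty\le K_0$, with $K_0$ independent of $\rho$.

It follows that $J^*$ and $\mathscr M$ do not depend on $\rho\ge K_0$, and that $J^*$ is the value of (P2). For $\rho\ge NK_0$, Theorem 4.1 and Corollary 4.1 apply. ∎

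*Remark 6.1.* Characteristic roots in the strip at which $\operatorname{rank}[\Delta(s),B]=n$ can first be moved out of it by a linear feedback $u=Fx_t+v$ (cf. [17]). This preserves the form of (P2). The same device can be used before Lemma 2.1 when there are controllable roots on the imaginary axis.

*Example 6.1.* Consider

$$\dot x(t)=-\tfrac\pi2\,x(t-1)+u(t),\qquad g=\tfrac12u(t)^2+W(x(t)),$$

where $W$ is any $C^2$ function with $|W''|\le2$ and $W(x)\ge cx^2-K$. We use $v:=\dot x+2x$ as the control. Then (A5) holds, $\Delta(s)=s+2$, and $G(s)=1/(s+2)$. With $\Delta_0(s):=s+\frac\pi2e^{-s}$,

$$\Pi(s)=\frac{\Delta_0(s)\Delta_0(-s)}{4-s^2},\qquad G(s)\Pi(s)^{-1}G(-s)=\frac1{\Delta_0(s)\Delta_0(-s)}.$$

Take $\nu=1$ and $s=1+i\omega$. For $|\omega|\le\pi/2$ we have $\operatorname{Re}\Delta_0(s)\ge1$. Otherwise $|\Delta_0(s)|\ge|s|-\pi/(2e)>1$. For $|\omega|\le2\pi$,

$$|\Delta_0(-s)|\ge\tfrac{\pi e}2-(\cos\omega+\omega\sin\omega)\ge\tfrac\pi2(e-1)>2.6.$$

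For $|\omega|\ge2\pi$, we have $|\Delta_0(-s)|\ge|s|-\pi e/2>2.09$. Hence (6.1) holds with $\kappa=2$.

A zero of $\Delta_0$ with $\operatorname{Re}s\ge-1$ satisfies $|s|\le\pi e/2<2\pi$ and is not real. If its imaginary part is $\omega>0$, then $\omega<\pi$ and $(\omega/\sin\omega)\,e^{-\omega\cot\omega}=\pi/2$. The left-hand side is strictly increasing, so the only such zeros are the simple zeros $\pm i\pi/2$. Thus $d=2$.

Suppose now that $W''(x^1)<0$ at an optimal steady state $(x^1,u^1)$. This is the case, for example, for $W(x)=\frac14x^2+\frac32\cos x$. The process $x=x^1+\varepsilon\cos(\pi t/2)$, $u=u^1$ then has smaller cost for small $\varepsilon\neq0$. By Theorem 6.1, a nonconstant periodic process is optimal among all bounded processes.
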